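\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Cont}{\mathcal{C}}
\newcommand{\Int}{\mathcal{I}}
\newcommand{\Exc}{\mathcal{N}}

\begin{document}
\title{A Short Proof of the Verification Theorem for Differential Games with Impulse Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the verification theorem of Sadana, Reddy and Zaccour for deterministic finite-horizon nonzero-sum games between a player with piecewise-continuous controls and a player with impulse controls. One monotonicity argument yields both best-response inequalities and both equilibrium costs. Of the original regularity assumptions on the data, we keep only boundedness of the running costs. Like the original proof, ours reads the hypotheses along trajectories, in two respects. First, the candidate value functions are continuous between impulses, and their values at impulse instants and at the terminal time are one-sided limits. Second, if the impulse player's differential inequality has an exceptional set, it must still hold in a one-sided sense along trajectories in that set. Two scalar examples show that the theorem is false if either requirement is dropped.
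\end{abstract}

\section{Introduction}

A firm adjusts its output from moment to moment, while its regulator steps in only occasionally and pays a fixed cost each time. Sadana, Reddy and Zaccour \cite{SRZ} model such situations as differential games in which Player 1 steers the state and Player 2 makes it jump. Their main result \cite[Theorem 1]{SRZ} is a verification theorem. It obtains a feedback Nash equilibrium (FNE) from a solution of Hamilton-Jacobi-Bellman (HJB) equations for Player 1 coupled with quasi-variational inequalities (QVIs) for Player 2. The proof expands each candidate value function into a sum of integrals and a sum of jumps. It then works through each expansion twice, once for a deviation and once for the equilibrium.

This paper makes two contributions. First, we replace these four computations by one observation. As long as her opponent keeps to the proposed strategy, a player's candidate value plus the cost she has already paid cannot decrease. If she keeps to her own strategy too, this quantity is constant. No expansion of the value function is needed, so we need not know that it is the integral of its derivative. Beyond the chain rule, the only analysis is a sign test for monotonicity, which we prove in a few lines. As in \cite{SRZ}, the proposed strategies are assumed to generate admissible trajectories. Of the regularity assumptions on the data, we use only boundedness of the running costs.

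Second, we settle how the hypotheses must be read. The original proof treats the values at impulse instants and at the terminal time as one-sided limits along every unilateral deviation. It also applies Player 2's differential inequality along trajectories, although that inequality is introduced only for almost all states. Assumptions \ref{ass:V1} and \ref{ass:V2} record these two readings and ask for no more than the original proof uses. We do not prove the statement without them, because it is then false.

Section \ref{sec:lit} discusses related work, and Section \ref{sec:model} describes the game. Section \ref{sec:FNE} contains the theorem and its complete proof. The counterexamples are in Section \ref{sec:examples}, and Section \ref{sec:conclusion} concludes.

\subsection{Literature review}\label{sec:lit}

The QVI approach to impulse control is due to Bensoussan and Lions \cite{BL}. For nonzero-sum stochastic impulse games, A\"id et al.\ \cite[Theorem 3.3]{Aid} prove a verification theorem by smooth approximation and It\^o's formula. There are versions for $N$ players \cite{BCG} and for an impulse controller facing a stopper \cite{CD}, and a deterministic zero-sum result \cite{EL}. For the present game, the only earlier proof we know is the one in \cite{SRZ}.

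The principle we use is classical, and we claim no new method. That value plus accrued cost is monotone along all trajectories and constant along optimal ones is a form of Bellman's principle; see \cite[Chapter IV]{FR} and, for the martingale version, \cite{DV}. The closest argument in impulse control is Christensen's verification by superharmonic functions for a single controller \cite[Proposition 2.2]{Chr}. Checking monotonicity separately on flows and jumps is standard for Lyapunov functions of hybrid systems; see, e.g., \cite{DGTZ}. Lemma \ref{lem:sign} is a classical fact about Dini derivatives \cite{Saks,HT}, and Proposition \ref{prop:dini}(b) uses a Fubini argument familiar from nonsmooth analysis \cite[Section 2.5]{Clarke}. Our proofs do not invoke any of these works.

\section{Model}\label{sec:model}

Let $\Sigma=[0,T]\times\mathbb{R}^n$, and let $\Omega_1\subset\mathbb{R}^{m_1}$ and $\Omega_2\subset\mathbb{R}^{m_2}$ be the action sets. A \emph{play} from $(t,x_0)\in\Sigma$ consists of a piecewise-continuous control $u:[t,T]\to\Omega_1$, finitely many impulses $(\tau_j,\xi_j)$ with $t\le\tau_1<\dots<\tau_k<T$ and $\xi_j\in\Omega_2$, and a trajectory satisfying
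\begin{align}
&\dot x(s)=f(x(s),u(s)),\qquad x(t^-)=x_0,\label{eq:flow}\\
&x(\tau_j^+)=x(\tau_j^-)+g(x(\tau_j^-),\xi_j).\label{eq:jump}
\end{align}
The trajectory is continuous away from the impulse instants, and the differential equation may fail at finitely many times. The impulse instants cut $(t,T)$ into open intervals. We call these intervals, and the corresponding pieces of the curve $(s,x(s))$, the \emph{arcs} of the play.

Player $i\in\{1,2\}$ minimizes
\begin{equation}
J_i=\int_t^T h_i(x(s),u(s))\,ds+\sum_{j=1}^k b_i(x(\tau_j^-),\xi_j)+s_i(x(T)),
\end{equation}
where the integrand is understood to be measurable.

\begin{assumption}\label{ass:data}
The running costs $h_1$ and $h_2$ are bounded.
\end{assumption}

\section{Feedback Nash equilibrium}\label{sec:FNE}

\subsection{Strategies of the players}

A strategy of Player 1 is a map $\gamma:\Sigma\to\Omega_1$. A play \emph{follows} $\gamma$ if $u(s)=\gamma(s,x(s))$ on its arcs.

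A strategy of Player 2 is a pair $\delta=(\Cont,\zeta)$, where $\Cont\subset\Sigma$ and $\zeta:\Sigma\to\Omega_2$. A play \emph{follows} $\delta$ if its impulses occur exactly at the times $s\in[t,T)$ with $(s,x(s^-))\notin\Cont$, and have levels $\zeta(s,x(s^-))$. In particular, its arcs lie in $\Cont$.

We write $J_i(t,x_0,\gamma,\delta)$ for the cost of a play from $(t,x_0)$ that follows both $\gamma$ and $\delta$. If there are several such plays, statements about this cost refer to each of them. A pair is \emph{admissible} if such a play exists from every point of $\Sigma$.

\begin{definition}\label{def:FNE}
An admissible pair $(\gamma^*,\delta^*)$ is a FNE if, for every $(t,x_0)\in\Sigma$,
\[
J_1(t,x_0,\gamma^*,\delta^*)\le J_1(t,x_0,\gamma,\delta^*),\qquad
J_2(t,x_0,\gamma^*,\delta^*)\le J_2(t,x_0,\gamma^*,\delta)
\]
for all $\gamma$ and $\delta$ for which the plays on the right exist.
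\end{definition}

We impose no regularity on the deviations, so those allowed in \cite{SRZ} are included.

\subsection{Continuation set, HJB equations and QVIs}

Fix functions $V_1,V_2:\Sigma\to\mathbb{R}$ and maps $\gamma^*:\Sigma\to\Omega_1$ and $\zeta^*:\Sigma\to\Omega_2$. Define
\begin{align*}
&\R V_2(t,x)=\inf_{\eta\in\Omega_2}\{V_2(t,x+g(x,\eta))+b_2(x,\eta)\},\\
&\Cont=\{V_2<\R V_2\},\qquad \Int=\Sigma\setminus\Cont,\qquad \delta^*=(\Cont,\zeta^*).
\end{align*}
Where $V_i$ is differentiable as a function of $(t,x)$, put
\[
L_i(t,x,u)=\frac{\partial V_i}{\partial t}(t,x)+\frac{\partial V_i}{\partial x}(t,x)^{\top}f(x,u)+h_i(x,u).
\]
Each condition on $L_i$ below includes the differentiability of $V_i$ at the points concerned. The HJB equations of Player 1 are
\begin{subequations}\label{eq:HJB}
\begin{align}
&\min_{u\in\Omega_1}L_1(t,x,u)=0 &&\text{on }\Cont,\label{eq:HJBflow}\\
&V_1(T,x)=s_1(x) &&\text{for all }x,\label{eq:HJBend}\\
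&V_1(\tau^-,x(\tau^-))=V_1(\tau^+,x(\tau^+))+b_1(x(\tau^-),\xi) &&\text{at each impulse $(\tau,\xi)$ of }\delta^*.\label{eq:HJBjump}
\end{align}
\end{subequations}
The QVIs of Player 2, with a possibly empty exceptional set $\Exc\subset\Int$, are
\begin{subequations}\label{eq:QVI}
\begin{align}
&L_2(t,x,\gamma^*(t,x))\ge0 &&\text{on }\Sigma\setminus\Exc,\label{eq:QVIflow}\\
&V_2\le\R V_2 &&\text{on }\Sigma,\label{eq:QVIjump}\\
&L_2(t,x,\gamma^*(t,x))=0 &&\text{on }\Cont,\label{eq:QVIcomp}\\
&V_2(T,x)=s_2(x) &&\text{for all }x.\label{eq:QVIend}
\end{align}
\end{subequations}
These are systems (11) and (12) of \cite{SRZ}. Equation \eqref{eq:QVIcomp} is the complementarity condition, which is imposed there at every point. The set $\Exc$ accommodates kinks of $V_2$. In \cite[(12a)]{SRZ} its section at each time is a null set, while the theorem itself asks for the QVIs at all points of $\Sigma$.

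Along a play from $(t,x_0)$, write $v_i(s)=V_i(s,x(s))$, with $v_i(t^-)=V_i(t,x_0)$. To interpret \eqref{eq:QVIflow} at a kink, we use the lower right derivative
\[
Dv(s)=\liminf_{r\downarrow s}\frac{v(r)-v(s)}{r-s}.
\]
For a bounded function $h$, we say that $\dot v\ge-h$ \emph{in the Dini sense} on a set $S$ of times if $Dv\ge-h$ almost everywhere on $S$, and $Dv$ is bounded below on $S$ minus a finite set. This holds in particular if the ordinary inequality $\dot v\ge-h$ holds on $S$ with finitely many exceptions.

\begin{assumption}\label{ass:V1}
Along every play that follows $\delta^*$, the function $v_1$ has finite limits at the ends of the arcs, and these limits satisfy \eqref{eq:HJBend} and \eqref{eq:HJBjump}.
\end{assumption}

\begin{assumption}\label{ass:V2}
Along every play that follows $\gamma^*$, the function $V_2$ is continuous on each arc, end points included, and
\begin{equation}\label{eq:dini}
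\dot v_2\ge-h_2(x(\cdot),u(\cdot))\quad\text{in the Dini sense on the set of times at which the arc is in }\Exc.
\end{equation}
\end{assumption}

\begin{remark}\label{rem:reading}
Both assumptions hold whenever the steps of the proof in \cite{SRZ} are legitimate. Its expansions take $v_i$ to be absolutely continuous on the arcs of an arbitrary unilateral deviation, and identify the values at $\tau^\pm$ and $T$ with one-sided limits. Its inequality (19) is $\dot v_2\ge-h_2$ along those arcs. For an absolutely continuous $v_2$, this inequality almost everywhere gives $Dv_2\ge-\|h_2\|_\infty$ everywhere, and hence \eqref{eq:dini}. Moreover, Assumption \ref{ass:V1} adds nothing to \eqref{eq:HJB} if $V_1$ is continuous, and Assumption \ref{ass:V2} adds nothing to \eqref{eq:QVI} if $\Exc=\emptyset$.
\end{remark}

\subsection{Verification theorem}

We first record the sign test. If $v$ is differentiable and $h$ is continuous, it is just the mean value theorem applied to $v+\int h$.

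\begin{lemma}\label{lem:sign}
Let $v$ be continuous and $h$ be bounded and measurable on $[a,b]$. If $\dot v\ge-h$ in the Dini sense on $(a,b)$, then $v(a)\le v(b)+\int_a^b h$.
\end{lemma}

\begin{proof}
After cutting $[a,b]$ at finitely many points, we may assume that $Dv>-K$ on $(a,b)$ for a constant $K$. Then $w(s)=v(s)+Ks$ has $Dw>0$, so its maximum over any $[s,r]\subset(a,b]$ can be attained only at $r$. Thus $w$ is nondecreasing. Extend it by $w(b)$ to the right of $b$. Its difference quotients are nonnegative, so Fatou's lemma gives
\[
\int_a^b(K-h)\le\liminf_{m\to\infty}\int_a^b m\bigl(w(s+\tfrac1m)-w(s)\bigr)\,ds=w(b)-w(a).
\]
Subtracting $K(b-a)$ from both sides proves the claim.
\end{proof}

\begin{theorem}[Verification theorem]\label{thm:verif}
Let $V_1$ satisfy \eqref{eq:HJB}, let $V_2$ satisfy \eqref{eq:QVI}, and let Assumptions \ref{ass:data}--\ref{ass:V2} hold. Suppose that $(\gamma^*,\delta^*)$ is admissible and that
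\begin{subequations}
\begin{align}
&\gamma^*(t,x)\in\arg\min_{u\in\Omega_1}L_1(t,x,u)&&\text{on }\Cont,\label{eq:gamma}\\
&\zeta^*(t,x)\in\arg\min_{\eta\in\Omega_2}\{V_2(t,x+g(x,\eta))+b_2(x,\eta)\}&&\text{on }\Int.\label{eq:zeta}
\end{align}
\end{subequations}
Then $(\gamma^*,\delta^*)$ is a FNE, and $V_i(t,x_0)=J_i(t,x_0,\gamma^*,\delta^*)$ for $i=1,2$ and all $(t,x_0)\in\Sigma$.
\end{theorem}

\begin{proof}
Fix a player $i$ and a play from $(t,x_0)$ that follows her opponent's starred strategy. Put
\[
M(s)=v_i(s)+(\text{running and impulse costs paid by Player $i$ during }[t,s)).
\]
The function $M$ starts at $V_i(t,x_0)$ and, by the terminal condition, ends at $J_i$. If $t<T$ is not an impulse instant, then $M$ has no jump at $t$: for $i=1$ because $(t,x_0)\in\Cont$, and for $i=2$ by Assumption \ref{ass:V2}. It therefore suffices to show that $M$ is nondecreasing, and that it is constant if the play follows both starred strategies.

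On an arc, the chain rule gives
\begin{equation}\label{eq:arc}
\dot v_i(s)+h_i(x(s),u(s))=L_i(s,x(s),u(s))\ge0.
\end{equation}
For $i=1$ the sign comes from \eqref{eq:HJBflow}, since the arc lies in $\Cont$. For $i=2$ it comes from \eqref{eq:QVIflow}, since $u=\gamma^*$. The exceptions are finitely many times and, for $i=2$, the times covered by \eqref{eq:dini}. By Lemma \ref{lem:sign}, $M$ is nondecreasing on the arc.

At an impulse $(\tau,\xi)$, the function $M$ jumps by
\begin{equation}\label{eq:impulse}
b_i(x(\tau^-),\xi)+v_i(\tau^+)-v_i(\tau^-).
\end{equation}
For $i=1$ this is zero by \eqref{eq:HJBjump}. For $i=2$ it is at least $(\R V_2-V_2)(\tau,x(\tau^-))$, which is nonnegative by \eqref{eq:QVIjump}. Hence $M$ is nondecreasing.

If the play follows both starred strategies, its arcs lie in $\Cont$, and \eqref{eq:arc} is an equality by \eqref{eq:gamma} or \eqref{eq:QVIcomp}. Lemma \ref{lem:sign} then applies to $(-v_i,-h_i)$ as well. The jump \eqref{eq:impulse} now vanishes for $i=2$ too, by \eqref{eq:zeta} and because $V_2=\R V_2$ on $\Int$. Hence $M$ is constant.
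\end{proof}

\begin{remark}
Reference \cite{SRZ} also assumes that $f$ and $g$ are Lipschitz in the state, that $f,g,b_i,s_i$ are bounded, that $b_2$ has a positive lower bound, that the action sets are bounded and convex, and that the minimizer in \eqref{eq:zeta} is unique and measurable. Such conditions help in constructing an admissible pair. They play no part in verifying one.
\end{remark}

The next result is not needed for Theorem \ref{thm:verif}. It shows that \eqref{eq:dini} cannot be weakened, and gives a case in which the almost-everywhere inequality is enough.

\begin{proposition}\label{prop:dini}
Let all hypotheses of Theorem \ref{thm:verif} hold, except possibly \eqref{eq:dini}.
\begin{enumerate}
\item[(a)] The conclusion of Theorem \ref{thm:verif} holds if and only if \eqref{eq:dini} holds along every play that follows $\gamma^*$.
\item[(b)] This is the case if $V_2$ is locally Lipschitz, the section of $\Exc$ at each time is a null set, and the maps $F(t,x)=f(x,\gamma^*(t,x))$ and $H(t,x)=h_2(x,\gamma^*(t,x))$ are continuous.
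\end{enumerate}
\end{proposition}

\begin{proof}
The argument is in Appendix \ref{app:dini}.
\end{proof}

\section{Two scalar examples}\label{sec:examples}

Both examples have $n=1$, $T=1$, $\Omega_1=\Omega_2=[-1,1]$ and
\[
f=u,\quad g=2,\quad h_1=u^2,\quad s_1=0,\quad b_2=1+\eta^2,\quad s_2(x)=(\max\{1-|x|,0\})^2.
\]
Take $V_2(t,x)=s_2(x)$, which is Lipschitz and is differentiable for $x\ne0$. We have
\[
\R V_2(t,x)=1+s_2(x+2)\ge1\ge V_2(t,x),
\]
and $\R V_2=V_2$ exactly when $x=0$. Thus $\Int=[0,1]\times\{0\}$, and the unique minimizer in \eqref{eq:zeta} is $\zeta^*=0$. Take $\Exc=\Int$ and $\gamma^*=0$.

The pair $(\gamma^*,\delta^*)$ is admissible: the state $0$ is sent to $2$, and every other state stays where it is. With the choices of $b_1$ and $h_2$ below, the QVIs \eqref{eq:QVI} hold. On the action sets, the data also satisfy Assumptions 3 and 4 of \cite{SRZ}.

\subsection{The inequality for almost all states is not enough}

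Let $b_1=0$ and $V_1=0$. Let $h_2(x,u)=-1$ for $x=0$, and $h_2=0$ otherwise. Every hypothesis of Theorem \ref{thm:verif} holds except \eqref{eq:dini}, and \eqref{eq:QVIflow} holds for all $t$ and all $x\neq0$.

From $(0,0)$, the strategy $\delta^*$ costs Player 2 the amount $1+s_2(2)=1$. Never intervening costs her $-1+s_2(0)=0$. Hence $(\gamma^*,\delta^*)$ is not a FNE.

The same failure occurs with continuous data. Take instead $f=h_1=0$ and $h_2=-u^2$, with $\gamma^*=1$ at $x=0$ and $\gamma^*=0$ elsewhere. The two costs are again $1$ and $0$.

\subsection{The pointwise jump condition is not enough}

Return to the common data, and let $h_2=0$ and $b_1=-1$. Let $V_1(t,0)=-1$ for $t<1$, and $V_1=0$ elsewhere. Then \eqref{eq:HJBflow}, \eqref{eq:HJBend} and \eqref{eq:gamma} hold. So does Assumption \ref{ass:V2}, because under $\gamma^*$ the state is constant on each arc.

The jump condition holds pointwise, since $V_1(t,0)=V_1(t,2)+b_1$ for all $t<1$. It also holds for the one-sided limits along every play of $(\gamma^*,\delta^*)$, since such a play can have an impulse only at its starting time.

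Nevertheless, Player 1 gains by using $\gamma=-1/2$ from $(0,1/4)$. The state reaches $0$ at time $1/2$, jumps to $2$ and ends at $7/4$. Her cost is $1/4-1<0$, whereas $\gamma^*$ costs her $0$. Hence $(\gamma^*,\delta^*)$ is not a FNE. Along this deviation both one-sided limits of $v_1$ at the impulse are $0$, so Assumption \ref{ass:V1} fails.

\section{Conclusions}\label{sec:conclusion}

For bounded running costs and an admissible candidate pair, the verification theorem of \cite{SRZ} reduces to two sign checks, \eqref{eq:arc} and \eqref{eq:impulse}, which serve both players. The hypotheses must be read along plays, as in Assumptions \ref{ass:V1} and \ref{ass:V2}, and the examples show that neither assumption can be omitted. In applications, they have to be checked wherever $V_1$ is discontinuous at the boundary of the continuation set and wherever $V_2$ fails to be differentiable.

\appendix
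\section{Appendix}
\subsection{Proof of Proposition \ref{prop:dini}}\label{app:dini}

(a) Sufficiency is Theorem \ref{thm:verif}. Conversely, suppose that its conclusion holds, and let $s<r$ lie in one arc of a play that follows $\gamma^*$. Let $\delta_r=(\Cont\cup([0,r)\times\mathbb{R}^n),\zeta^*)$ be the strategy that waits until time $r$ and then agrees with $\delta^*$. Starting from $(s,x(s))$, retrace the arc until time $r$ and continue with an equilibrium play from $(r,x(r))$. The resulting play follows $\gamma^*$ and $\delta_r$, so
\[
v_2(s)\le\int_s^r h_2(x(\sigma),u(\sigma))\,d\sigma+v_2(r).
\]
Rearrange, divide by $r-s$ and let $r\downarrow s$. This gives $Dv_2\ge-\|h_2\|_\infty$ on the whole arc. It also gives $Dv_2\ge-h_2$ at each Lebesgue point of the integrand, and so almost everywhere. This proves \eqref{eq:dini}.

\medskip
(b) The points at which $V_2$ is not differentiable, or at which the inequality in \eqref{eq:QVIflow} fails, form a Borel subset of $\Exc$. By Fubini's theorem, this subset is null in $\mathbb{R}^{1+n}$.

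Take a play that follows $\gamma^*$, and a point $z=(s,x(s))$ of an arc at which \eqref{eq:flow} holds. Put $d=(1,F(z))$ and fix $\epsilon>0$. The gradient $\nabla V_2$ with respect to $(t,x)$ is bounded near $z$, and $F$ and $H$ are continuous. Hence \eqref{eq:QVIflow} gives
\[
\nabla V_2\cdot d\ge-H(z)-\epsilon
\]
almost everywhere in a ball around $z$. By Fubini's theorem, this holds almost everywhere on almost every chord of the ball parallel to $d$. Integrating the Lipschitz function $V_2$ along these chords, we find $r_0>0$ such that
\[
V_2(y+rd)-V_2(y)\ge-r(H(z)+\epsilon),\qquad 0<r<r_0,
\]
for almost all $y$ near $z$. By continuity, the same holds for $y=z$.

Since $(s+r,x(s+r))=z+rd+o(r)$ and $V_2$ is locally Lipschitz, we obtain $Dv_2(s)\ge-H(z)-\epsilon$. Letting $\epsilon\downarrow0$ shows that $Dv_2\ge-h_2$ at all but finitely many times of the arc, which implies \eqref{eq:dini}. \qed

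\end{document}
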